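# The Limits of Sketch-based Sampling on Joint Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketch-based sampling summarizes each row of a data matrix separately and later recovers a random sample of columns. We compare it with arbitrary row-wise sketches on the joint histogram of $m$ rows with $q$ bins each and known margins. Here $m$ is fixed, $q$ is large, the number of columns $D$ is at least a suitable polynomial in $q$ and $1/\epsilon$, and powers of $\log D$ are ignored.

Testing independence at a small distance $\epsilon$ takes $q^{m/2}/\epsilon^2$ bits per row, so sampling is optimal. For two rows and constant $\epsilon$, this raises the known lower bound from $\sqrt q$ to $q$. Estimating mutual information to a small constant error takes $q^{m-1}$ bits, which is polynomially less than sampling needs. Finally, consider tables with no cell above twice the average, and a statistic that averages a non-affine analytic function over the cells. At a small constant error, sampling is optimal exactly when the function is a polynomial of degree at most $m$.

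**Keywords:** Sketches, Random Sampling, Contingency Tables, Lower Bounds

## 1. Introduction

Li, Church and Hastie (2006) store a short sketch of every row of a data matrix. When several rows are queried, their sketches are converted into a random sample of columns. The method, later named *Conditional Random Sampling* (CRS), handles any statistic of the joint histogram. We ask for which statistics another sketch could do substantially better.

There are three reasons to expect an improvement.

- *A sketch reads its whole row.* Every stored bit may depend on all $D$ entries.
- *A sketch can favor certain bins.* It may spend its entire budget on the columns in one bin.
- *Communication helps.* Two parties who each hold a long row with $q$ bins can test independence by exchanging about $\sqrt q$ bits (Andoni et al., 2019). A sample needs about $q$ columns.

### 1.1 Joint Histograms With Many Bins

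Let $u_1,\dots,u_m\in[q]^D$ be the queried rows. Their table has $N=q^m$ cells. Let $\pi(x)$ be the fraction of columns equal to $x\in[q]^m$. Let $\pi_i$ be the $i$th margin, and let $\pi^\otimes$ be the product of the margins.

Dependence among the rows is measured by the total variation distance, by Pearson's statistic, or by the mutual information (also called total correlation when $m>2$):
$$\mathrm{TV}=\frac12\sum_x|\pi(x)-\pi^\otimes(x)|,\qquad \chi^2=\sum_x\frac{(\pi(x)-\pi^\otimes(x))^2}{\pi^\otimes(x)},\qquad \mathrm{MI}=\sum_x\pi(x)\ln\frac{\pi(x)}{\pi^\otimes(x)}.$$

We call a table *flat* if $\pi(x)\le 2/N$ for all $x$. On flat tables we also study the averages
$$G_g(\pi)=\frac1N\sum_x g\big(N\pi(x)\big).$$

### 1.2 Our Results, A Brief Introduction

Table 1 summarizes the results.

| Task | Columns sampled | Bits per row, best sketch |
|---|---|---|
| Testing independence at distance $\epsilon$ | $q^{m/2}/\epsilon^2$ | $q^{m/2}/\epsilon^2$ |
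| $G_g$ on flat tables, $g$ a polynomial of degree $2\le d\le m$ | $q^{m(1-1/d)}$ | $q^{m(1-1/d)}$ |
| $G_g$ on flat tables, $g$ a polynomial of degree $d>m$ | $q^{m(1-1/d)}$ | $q^{m-1}$ |
| MI or TV on all tables | at least $q^{m-\delta}$ | $q^{m-1}$ |

Table 1: Costs up to powers of $\log D$, under the assumptions of Section 2.1. The last three lines are for a sufficiently small constant additive error. In the last line $\delta>0$ is arbitrary, and the error depends on $\delta$.

The main contribution is the lower bounds in the last column. Because communication helps, a proof must use the small size of several sketches at once. We split the columns into groups, one for each of $p$ rows. We then give the estimator the entire matrix except the diagonal blocks, as in Figure 1.

| | Group 1 | Group 2 | Group 3 |
|---|---|---|---|
| $u_1$ | **hidden** | revealed | revealed |
| $u_2$ | revealed | **hidden** | revealed |
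| $u_3$ | revealed | revealed | **hidden** |

Figure 1: The side information used in the proof, for $p=3$.

Sketch $l$ can concentrate its information on a few bins of row $l$. We show that, apart from a small error term, this information is spread evenly along the other axes of the table. Different sketches concentrate along different axes, so their information overlaps very little.

### 1.3 Paper Organization

Section 2 gives the model and the main inequality. Sections 3, 4 and 5 treat independence testing, flat tables and mutual information. Section 6 compares the results with earlier work. The appendices prove the two lemmas of Section 2.

## 2. Theoretical Framework

### 2.1 Sketches and Samples

A *$k$-bit sketch*, with $k\ge1$, maps each row $u_i$ to a message $M_i\in\{0,1\}^k$. The maps are arbitrary, may differ between rows, and share a random seed. The estimator receives the messages, the seed and the exact margins. It must succeed with probability at least $2/3$ on every admissible matrix.

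A *column sampler* instead receives the margins and $n$ columns drawn uniformly without replacement. From these it can simulate $n$ independent draws from $\pi$. It is a sketch with $n\lceil\log_2q\rceil$ bits per row.

CRS permutes the columns at random, regards one bin as zero, and keeps the first $n$ non-zero entries of each row. These entries determine the first $n$ columns, so CRS can do whatever a column sampler can.

Throughout, $m\ge2$ is fixed, $0<\epsilon<1$, and
$$q\text{ is sufficiently large},\qquad q\mid D,\qquad D\ge N^4/\epsilon^2,\qquad L=\ln D.\tag{1}$$
The positive constants $c,C$ may change from line to line. They, and the threshold on $q$, may depend on $m$, and on the function $g$ and the order $p$ or $s$ where these appear.

### 2.2 Hard Tables

Let $r=\lfloor q/3\rfloor$, and form $r$ disjoint triples of bins. Define $e:[q]\to\mathbb R^r$ as follows. The three bins of triple $b$ map to $1$, $-\frac12$ and $-\frac12$ times the $b$th unit vector. Leftover bins map to zero. For a uniform bin $u$,
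$$\mathrm E\,e(u)=0,\qquad \|e(u)\|\le1,\qquad \mathrm E\,e(u)e(u)^{\mathrm T}=\sigma I,\qquad \sigma=\frac3{2q}.\tag{2}$$

For a cell $x$, put $w(x)=e(x_1)\otimes\cdots\otimes e(x_m)$. This vector is indexed by $b\in[r]^m$ and has at most one non-zero entry. For $Z\in[-1,1]^{[r]^m}$, define
$$\nu_Z(x)=\frac{1+\langle Z,w(x)\rangle}{N}.$$
This is a probability distribution with uniform margins, and $\nu_0$ is uniform.

To generate data, draw $D$ independent columns from $\nu_Z$. Then *balance* each row by changing as few entries as possible so that every bin occurs $D/q$ times. Use a fixed rule that looks only at that row. The margins now carry no information, and a sketch of the balanced row is still a sketch of the original row.

Before balancing, the expected $\ell_1$ distance between the table and $\nu_Z$ is at most $\sqrt{N/D}$. Balancing changes at most $\frac12\sqrt{qD}$ entries per row in expectation. So the final table satisfies $\mathrm E\|\pi-\nu_Z\|_1\le(m+1)\sqrt{N/D}$. By (1) and Markov's inequality, with probability at least $0.99$,
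$$N\|\pi-\nu_Z\|_1\le100(m+1)\,\epsilon/\sqrt N.\tag{3}$$

### 2.3 The Main Inequality

For $2\le p\le m$, let
$$\lambda=\frac{k}{q^{p-1}},\qquad V_p(k)=\frac{\lambda(1+\lambda)^{p-1}}{q^{(m-p)(p-1)}}.$$
When $\lambda\ge1$, $V_p(k)$ has order $k^p/N^{p-1}$. This is the expected number of $p$-fold collisions among $k$ uniform columns. The first lemma says that arbitrary sketches learn little more about such collisions than a sample does.

**Lemma 1.** *Let $x^1,\dots,x^n$, with $n\le D$, be independent uniform columns. Let $M_i$ be a function of row $i$, and suppose that each of $M_1,\dots,M_p$ takes at most $2^k$ values. For weights $v_b\in[-1,1]$, put*
$$Q=\sum_{b\in[r]^m}v_b\sum_{j_1,\dots,j_p\text{ distinct}}\ \prod_{l=1}^p w_b(x^{j_l}).$$
*Then every function $\phi=\phi(M_1,\dots,M_m)\in[0,1]$ satisfies $|\mathrm E\,\phi Q|\le CL^p\sqrt{V_p(k)}$.*

Appendix A proves Lemma 1. Appendix B derives the following bound on how an algorithm responds to changes in the table. We write $\partial_b=\partial/\partial Z_b$.

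**Lemma 2.** *Let $F(Z)$ be the probability that an algorithm accepts independent columns from $\nu_Z$. Suppose that $|Z_b|\le\frac12$ and $|v_b|\le1$ for all $b$.*

*(a) If the algorithm sees one message per row of a $D$-column matrix, and the first $p$ messages have $k$ bits each, where $2\le p\le m$, then*
$$\Big|\sum_bv_b\,\partial_b^pF(Z)\Big|\le CL^p\sqrt{V_p(k)}.$$

*(b) If the algorithm sees only $n$ columns, then for every $p\ge2$ the same sum is at most $Cn^p/N^{p-1}$ in absolute value.*

We will use the following implication, valid for $y\ge1$:
$$L^{2p}V_p(k)\ge cy\quad\Longrightarrow\quad k\ge c'\,y^{1/p}N^{1-1/p}/L^{2p}.\tag{4}$$
To see it, put $\omega=yq^{(m-p)(p-1)}\ge1$. The hypothesis gives $\max(\lambda,\lambda^p)\ge c\,\omega/L^{2p}$. In either case $\lambda\ge c'\omega^{1/p}/L^{2p}$. Multiplying by $q^{p-1}$ gives (4).

## 3. Testing Independence

We use a theorem of Acharya, Daskalakis and Kamath (2015). There is an absolute constant $c_0>0$ with the following property. For any known distribution on $N$ points, $O(\sqrt N/\epsilon^2)$ independent samples from an unknown distribution suffice to distinguish, with probability $2/3$, chi-square divergence at most $c_0\epsilon^2$ from total variation distance at least $\epsilon$.

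Accordingly, an *independence test* must accept if $\chi^2\le c_0\epsilon^2$ and reject if $\mathrm{TV}\ge\epsilon$.

**Theorem 1.** *Assume (1) and $\epsilon\le2^{-m-5}$. A column sampler can test independence with $Cq^{m/2}/\epsilon^2$ columns. Every sketch that tests independence has*
$$k\ge\frac{c\,q^{m/2}}{\epsilon^2L^4}.$$
*The lower bound holds even if all but two of the rows are given to the estimator in full.*

**Proof.** The margins determine $\pi^\otimes$, so the cited theorem gives the upper bound.

For the lower bound, let $F(Z)$ be the acceptance probability on the data of Section 2.2. When $Z=0$, (3) implies $\chi^2\le c_0\epsilon^2$ for large $q$. Hence $F(0)\ge2/3-0.01$.

Let the $\zeta_b$ be independent and uniform on $[-1,1]$. Put $t_1=2^{m+4}\epsilon\le\frac12$. The total variation distance from $\nu_{t_1\zeta}$ to $\nu_0$ is
$$\frac{t_1}2\Big(\frac2q\Big)^m\sum_b|\zeta_b|.$$
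For large $q$ we have $2r/q\ge\frac12$, and $\sum_b|\zeta_b|\ge r^m/4$ with probability at least $0.99$. The distance is then at least $2\epsilon$. Together with (3), this gives $\mathrm EF(t_1\zeta)\le1/3+0.02$.

Integration by parts gives $\mathrm E\,\zeta_bf(\zeta_b)=\mathrm E\,\frac{1-\zeta_b^2}2f'(\zeta_b)$ for every polynomial $f$. Therefore
$$\frac{d}{dt}\mathrm EF(t\zeta)=t\;\mathrm E\sum_b\frac{1-\zeta_b^2}{2}\,(\partial_b^2F)(t\zeta).$$
Apply Lemma 2(a) with $p=2$ for each value of $\zeta$, and integrate over $[0,t_1]$. We obtain
$$0.3\le C\epsilon^2L^2\sqrt{V_2(k)}.$$
Now use (4) with $y=\epsilon^{-4}$. ∎

If balancing is omitted, the same proof applies to the statistical version of the problem. There the columns are independent draws from a distribution with uniform margins, which is either exactly uniform or $\epsilon$-far from uniform.

## 4. Averages Over Cells In Flat Tables

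**Theorem 2.** *Assume (1). Let $g$ be continuous on $[0,2]$, real-analytic on $(0,2)$, and not affine. Let $d$ be its degree, with $d=\infty$ if $g$ is not a polynomial, and put $p=\min(d,m)$. Consider estimating $G_g$ on flat tables with additive error $\epsilon$.*

*(a) For $\epsilon\le\epsilon_0(g,m)$, the smallest sufficient sketch size satisfies*
$$c\,q^{m(1-1/p)}/L^{2p}\ \le\ k\ \le\ C_\epsilon\,q^{m(1-1/p)}L.$$

*(b) Let $s$ be an integer with $2\le s\le d$. For $\epsilon\le\epsilon_0(g,m,s)$, a column sampler needs $c\,q^{m(1-1/s)}$ columns, and CRS needs that many entries per row. If $d$ is finite, $C_\epsilon\,q^{m(1-1/d)}$ columns suffice.*

Thus sampling is optimal up to logarithms when $d\le m$. When $d>m$, taking $s=m+1$ shows that it loses a power of $q$. This loss applies to every estimator built on the CRS entries and the margins, including the margin-constrained maximum likelihood estimator.

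### 4.1 Estimation by Collisions

Suppose that $d$ is finite. It suffices to estimate $N^{s-1}\sum_x\pi(x)^s$ for $2\le s\le d$. Draw $n$ independent columns. Take $N^{s-1}$ times the fraction of $s$-subsets of the sample that fall in a single cell. This estimate is unbiased.

Disjoint subsets are independent. A fraction $O(n^{-t})$ of the pairs of subsets share exactly $t\ge1$ columns. For such a pair, both subsets fall in a single cell with probability at most $(2/N)^{2s-t-1}$. So the variance is at most
$$C\sum_{t=1}^s N^{t-1}/n^t.$$
Taking $n=C_\epsilon N^{1-1/d}$ makes this as small a constant as required.

### 4.2 Estimation by Probing Cells

Suppose that a cell $x$ has been selected and that row $i$ knows $x_i$. We apply coordinated sampling to the postings $P_i=\{j:u_{ij}=x_i\}$.

The seed provides independent uniform numbers $h_j\in[0,1]$. Row $i$ stores $|P_i|$ and the IDs $j\in P_i$ with $h_j\le K/|P_i|$. It stores at most $K$ IDs in expectation. We call this a *probe*.

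The number of IDs stored by all $m$ rows is binomial with parameters $D\pi(x)$ and $\rho=\min(1,K/\max_i|P_i|)$. Dividing it by $D\rho$ gives an unbiased estimate with
$$\mathrm{Var}\big(\hat\pi(x)\big)\le\frac{\pi(x)\max_i\pi_i(x_i)}{K}.\tag{5}$$
With $T$ probes, we abort if a row exceeds $100mTK$ IDs. This has probability at most $0.01$, and it limits each sketch to $O(TKL)$ bits.

On a flat table, $\pi_i(x_i)\le2/q$. So (5) gives $\mathrm{Var}(N\hat\pi(x))\le4q^{m-1}/K$. Probe $T$ uniform cells, clip each $N\hat\pi(x)$ to $[0,2]$, and average the values of $g$. Since $g$ is bounded and uniformly continuous, $T=C_\epsilon$ and $K=C_\epsilon q^{m-1}$ suffice.

Sections 4.1 and 4.2 prove all the upper bounds in Theorem 2.

### 4.3 Lower Bounds

Let $\xi$ be a product of $m$ independent variables, each equal to $1$ with probability $\frac13$ and to $-\frac12$ otherwise. Define
$$\tilde g(z)=\mathrm E\,g(1+z\xi),\qquad |z|\le\tfrac12.$$

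**Proposition 1.** *Assume (1). Let $g$ be continuous on $[0,2]$, let $s\ge2$, and suppose that $\tilde g$ is not a polynomial of degree less than $s$. Let $\epsilon\le\epsilon_0(g,m,s)$. To estimate $G_g$ within $\epsilon$ on flat tables with uniform margins, a column sampler or CRS needs $n\ge cN^{1-1/s}$. If $s\le m$, every sketch needs $k\ge cN^{1-1/s}/L^{2s}$.*

**Proof.** The $s$th distributional derivative of $\tilde g$ is non-zero. So there is a smooth function $\kappa$, compactly supported in $(-\frac12,\frac12)$, with
$$\gamma=\Big|\int\tilde g\,\kappa^{(s)}\Big|>0.$$
Scale $\kappa$ so that $|\kappa|\le\frac12$ and $|\kappa^{(s)}|\le\frac12$. For $t\in[0,1]$, the function $\mu_t=1+t(-1)^s\kappa^{(s)}$ is then a probability density on $[-\frac12,\frac12]$, and $\mu_t\ge\frac12$. Write $\mathrm E_t$ for expectation when the $Z_b$ are independent with density $\mu_t$.

With $\beta=(3r/q)^m$, which tends to $1$ as $q$ grows,
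$$G_g(\nu_Z)=\beta\,r^{-m}\sum_b\tilde g(Z_b)+(1-\beta)g(1).$$
Apply Chebyshev's inequality, (3) and uniform continuity. For large $q$, with probability at least $0.98$, the table $\pi$ is flat and $G_g(\pi)$ is within $\gamma/10$ of $\int\tilde g\mu_t$.

These integrals at $t=0$ and $t=1$ differ by $\gamma$. If $\epsilon\le\gamma/10$, comparing the estimate with their midpoint gives a test with
$$|\mathrm E_1F-\mathrm E_0F|\ge\tfrac14.\tag{6}$$

On the other hand, differentiating the product density and integrating by parts $s$ times gives
$$\frac d{dt}\mathrm E_tF(Z)=\mathrm E_t\sum_b\frac{\kappa(Z_b)}{\mu_t(Z_b)}\,\partial_b^sF(Z).\tag{7}$$
The weights lie in $[-1,1]$. For a sketch and $s\le m$, equations (6) and (7) and Lemma 2(a) give $L^{2s}V_s(k)\ge c$. Now apply (4).

For a column sampler, we may assume $n\le N$. The probability that any sampled column was changed by balancing is at most $nm\sqrt{q/D}=o(1)$. Hence (6) holds, with $\frac15$ in place of $\frac14$, for a test on $n$ independent columns from $\nu_Z$. Equation (7) and Lemma 2(b) give $n^s\ge cN^{s-1}$.

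For CRS, a fraction $1/q$ of each balanced row is zero. By Markov's inequality, the first $2n$ permuted columns contain $n$ non-zeros of every row, except with probability at most $2m/q$. So a sampler with $2n$ columns simulates CRS up to an error $o(1)$, and the same argument applies. ∎

To finish Theorem 2, let $2\le s\le d$. By analyticity, $g^{(j)}(1)\ne0$ for some $j\ge s$. Then
$$\tilde g^{(j)}(0)=g^{(j)}(1)\left(\frac{1+2(-1/2)^j}{3}\right)^m\ne0,$$
so Proposition 1 applies. This proves (b), and the case $s=p$ proves (a). ∎

**Historical note.** Random perturbations of the uniform distribution are the standard hard instances for testing (Paninski, 2008). Pairs of distributions with matching moments underlie the sample lower bounds for entropy (Valiant and Valiant, 2011; Wu and Yang, 2016). Acharya, Orlitsky, Suresh and Tyagi (2015) found the exponent $1-1/d$ for Rényi entropy of integer order $d$, and the jump at non-integer orders. Theorem 2(b) adapts these ideas to known margins. The new feature is in Theorem 2(a), where the degree is capped at the number of rows.

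## 5. Mutual Information In General Tables

For MI and TV we can drop the flatness assumption.

**Theorem 3.** *Assume (1).*

*(a) A sketch with $Cq^{m-1}L^4/\epsilon^4$ bits per row estimates both MI and TV within $\epsilon$ on every table.*

*(b) For $\epsilon\le\epsilon_0(m)$, every sketch that estimates either quantity within $\epsilon$ has $k\ge c\,q^{m-1}/L^{2m}$.*

*(c) For every integer $s\ge2$ and every $\epsilon\le\epsilon_0(m,s)$, a column sampler or CRS needs $n\ge c\,q^{m(1-1/s)}$ for either quantity.*

**Proof.** (a) The seed selects a uniform *anchor* column. Its cell $x$ has distribution $\pi$, and row $i$ knows $x_i$. We can therefore probe $x$, using numbers $h_j$ that are independent of the anchor.

Put $\ell(x)=\ln(\pi(x)/\pi^\otimes(x))$. Then
$$\mathrm{MI}=\mathrm E\,\ell(x),\qquad \mathrm{TV}=\mathrm E\,\big(1-e^{-\ell(x)}\big)_+.$$
Both integrands are 1-Lipschitz functions of $\ell$.

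We have $\mathbf{Pr}(\ln(1/\pi(x))>\ln N+t)\le e^{-t}$, and the same holds for each margin with $q$ in place of $N$. Hence $\mathrm E\,\ell^2\le CL^2$. With $T=\lceil CL^2/\epsilon^2\rceil$ independent anchors, both empirical averages are within $\epsilon/2$ of their means with probability at least $0.9$.

It remains to estimate $\ell$ at the anchors. The value $\pi^\otimes(x)$ is known from the sizes $|P_i|$. Let $\eta=\hat\pi(x)/\pi(x)-1$. Averaging (5) over the anchor gives
$$\mathrm E\,\eta^2\le\frac1K\sum_x\sum_i\pi_i(x_i)=\frac{mq^{m-1}}K=:\delta.$$

Clip $\hat\pi(x)$ to $[1/D,1]$, an interval that contains $\pi(x)$. The error in its logarithm is at most $2|\eta|$ when $|\eta|\le\frac12$, and is always at most $L$. So the expected error is at most $2\sqrt\delta+4\delta L$.

For $K=Cq^{m-1}L/\epsilon^2$, this is at most $\epsilon/20$. By Markov's inequality, the average error over the anchors is at most $\epsilon/2$ with probability at least $0.9$. Including aborts, the failure probability is at most $0.21$. Each row stores $O(TKL)$ bits, as claimed.

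(b) and (c). When the margins are uniform, $\mathrm{MI}=G_g$ for $g(y)=y\ln y$, and $\mathrm{TV}=G_g$ for $g(y)=|y-1|/2$. In the first case, $\tilde g$ has non-zero derivatives of arbitrarily high order, by the calculation in Section 4.3. In the second case, $\tilde g$ is a positive multiple of $|z|$. Neither is a polynomial, so Proposition 1 applies for every $s$. Take $s=m$ for (b). ∎

For two rows and a small constant $\epsilon$, testing independence and estimating the distance from independence both cost about $q$ bits. With a column sample, estimation costs polynomially more than testing.

## 6. Theoretical Comparisons With Earlier Work

**Single statistics.** Pagh et al. (2014) proved lower bounds for summaries of two-way and multi-way set intersections. Hadar et al. (2019) determined the communication needed to estimate one correlation. Our lower bounds concern a weak signal spread over $q^m$ cells, in a direction unknown to the estimator.

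**Two-party independence testing.** The closest work is by Andoni et al. (2019). For fixed $\epsilon$ and sufficiently many independent columns, they give a protocol with $\tilde O(\sqrt q)$ communication and an $\Omega(\sqrt q)$ lower bound for one-way protocols. To our knowledge, theirs was the best lower bound for this testing problem that applied to sketches.

The statistical version of Theorem 1 gives $\tilde\Omega(q/\epsilon^2)$ for sketches. Because of their protocol, no argument that also holds for interactive communication could prove this.

**Related techniques.** Lower bounds for hidden matchings and hypermatchings (Gavinsky et al., 2007; Verbin and Yu, 2011) control the higher-order Fourier coefficients of one short message. Lemma 1 plays a similar role for several simultaneous messages.

Acharya et al. (2020) bound the cost of distributed testing through the trace and other norms of a matrix attached to each message. There, each party holds a whole sample. Here, each party holds one coordinate of every sample.

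**The estimators.** Our upper bounds combine known ideas. Choosing a random position and estimating the frequency of its item is due to Alon et al. (1999), and Chakrabarti et al. (2007) used it for entropy. A probe is the threshold form of coordinated sampling; see Daliri et al. (2024). Indyk and McGregor (2008) studied distance from independence and mutual information in streams, including streams in which the two coordinates of a pair arrive separately.

## 7. Conclusion

For a fixed number of long rows with many bins, no row-wise sketch beats sampling at independence testing by more than logarithmic factors. The same holds for cell polynomials of degree at most $m$ on flat tables. For higher degrees on flat tables, and for mutual information on all tables, the optimal size at a small constant error is about $q^{m-1}$. It is reached by applying coordinated sampling to the postings of a few selected bins.

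We have not determined the logarithmic factors, the best dependence on $\epsilon$ in Theorems 2 and 3, or the costs when rows have very different numbers of bins.

## Appendix A. Proof of Lemma 1

Write $u_{ij}$ for entry $i$ of column $x^j$. All these entries are independent and uniform.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. Let $\Xi_j$ be independent, mean-zero, real $d_1\times d_2$ matrices with
$$\|\Xi_j\|\le1,\qquad \sum_j\mathrm E\,\Xi_j\Xi_j^{\mathrm T}\preceq I,\qquad \sum_j\mathrm E\,\Xi_j^{\mathrm T}\Xi_j\preceq I.$$
Then
$$\mathbf{Pr}\Big(\Big\|\sum_j\Xi_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{1+t/3}\Big).\tag{8}$$

### A.1 Revealing the Off-diagonal Blocks

Assign each column independently and uniformly to one of the groups $J_1,\dots,J_p$. Then $Q=p^p\,\mathrm E_JQ_J$, where
$$Q_J=\sum_bv_b\prod_{l=1}^p\sum_{j\in J_l}w_b(x^j).$$
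Fix the groups. We may assume that all are non-empty, since otherwise $Q_J=0$.

Hidden block $l$ consists of the entries $u_{lj}$ with $j\in J_l$. Let $\mathcal R$ consist of all entries outside the hidden blocks, and let $\mathcal R_l$ be its part in row $l$. Put $\bar Q=\mathrm E(Q_J\mid\mathcal R,M_1,\dots,M_p)$. The messages $M_i$ with $i>p$ are determined by $\mathcal R$, so
$$|\mathrm E\,\phi Q_J|=|\mathrm E\,\phi\bar Q|\le(\mathrm E\bar Q^2)^{1/2}.$$
It therefore suffices to prove
$$\mathrm E\bar Q^2\le CL^{2p}V_p(k).\tag{9}$$

Given $\mathcal R$, the hidden blocks are independent and $M_l$ is a function of block $l$. The blocks therefore remain independent after conditioning on the messages. Also, $Q_J$ is linear in each family $(e(u_{lj}))_{j\in J_l}$. Hence $\bar Q$ is obtained from $Q_J$ by replacing each hidden vector $e(u_{lj})$ by
$$\Delta_j=\mathrm E\big(e(u_{lj})\mid\mathcal R_l,M_l\big),\qquad j\in J_l.$$
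Note that $\Delta_j$ depends only on row $l$.

For $j\in J_l$, define
$$Y_j=\bigotimes_{i\le p,\ i\ne l}e(u_{ij}).$$
We regard $\Delta_j\otimes Y_j$ as a vector indexed by $[r]^p$, with $\Delta_j$ in position $l$.

### A.2 Reduction to $p$ Rows

For fixed signs $s_j\in\{-1,1\}$, put
$$\tau_l=\sum_{j\in J_l}s_j\,\Delta_j\otimes Y_j.$$
We will prove that for all signs and all weights $v\in[-1,1]^{[r]^p}$,
$$\mathrm E\Big(\sum_{b\in[r]^p}v_b\prod_{l=1}^p\tau_l(b)\Big)^2\le CL^{2p}\lambda(1+\lambda)^{p-1}.\tag{10}$$
If $m=p$, then (9) is the case of (10) in which all signs are positive.

Suppose that $m>p$. Let $X_j=\bigotimes_{i>p}e(u_{ij})$, indexed by $a\in[r]^{m-p}$. For $\mathbf j\in J_1\times\cdots\times J_p$, put
$$\alpha_{\mathbf j,a}=\sum_{b\in[r]^p}v_{(b,a)}\prod_l(\Delta_{j_l}\otimes Y_{j_l})(b).$$
Then $\bar Q=\sum_{\mathbf j,a}\alpha_{\mathbf j,a}\prod_lX_{j_l}(a)$.

The coefficients $\alpha_{\mathbf j,a}$ depend only on the first $p$ rows, so they are independent of the $X_j$. By (2), the products $\prod_lX_{j_l}(a)$ are orthogonal for different pairs $(\mathbf j,a)$, and each has second moment $\sigma^{p(m-p)}$. With independent uniform signs $s_j$, we get
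$$\mathrm E\bar Q^2=\sigma^{p(m-p)}\sum_a\sum_{\mathbf j}\mathrm E\,\alpha_{\mathbf j,a}^2=\sigma^{p(m-p)}\sum_a\mathrm E\Big(\sum_{\mathbf j}s_{j_1}\cdots s_{j_p}\alpha_{\mathbf j,a}\Big)^2.$$
Each expectation on the right is bounded by (10). Since $r^{m-p}\sigma^{p(m-p)}\le Cq^{-(m-p)(p-1)}$, (9) follows.

It remains to prove (10).

### A.3 The Information in One Message

Fix $l\le p$. Stack the vectors $s_j\Delta_j$, $j\in J_l$, into one vector $\Delta$, and let
$$S=\mathrm E(\Delta\Delta^{\mathrm T}\mid\mathcal R_l).$$
For every value of $\mathcal R_l$,
$$0\preceq S\preceq\sigma I,\qquad \mathrm{tr}\,S\le2k.\tag{11}$$

The first bound holds because $\Delta$ is a conditional expectation of a vector whose second-moment matrix is $\sigma I$.

For the second bound, fix $\mathcal R_l$. By (2), $\|\Delta_j\|$ is at most the $\ell_1$ distance between the law of $u_{lj}$ given $M_l$ and the uniform law. Pinsker's inequality gives $\mathrm E\|\Delta_j\|^2\le2\,\mathrm I(u_{lj};M_l)$, with information measured in nats. The hidden entries are independent, so
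$$\sum_{j\in J_l}\mathrm I(u_{lj};M_l)\le\mathrm H(M_l)\le k\ln2.$$
This proves (11).

### A.4 The Information Is Spread Along the Other Axes

Let $\iota_j$ embed $\mathbb R^r$ as block $j$ of the stacked space. Define the $r\times r$ matrices
$$W_l=\sum_{j\in J_l}\iota_j^{\mathrm T}S\iota_j,\qquad H=\sigma^{p-1}W_l+\sigma I.$$
Then $W_l\succeq0$ and $\mathrm{tr}\,W_l\le2k$. The conditional second moment of $\tau_l$ is
$$A_l=\mathrm E(\tau_l\tau_l^{\mathrm T}\mid\mathcal R)=\sum_{j,j'\in J_l}(\iota_j^{\mathrm T}S\iota_{j'})\otimes Y_jY_{j'}^{\mathrm T}.$$

Condition on $\mathcal R_l$, which fixes $S$ and $H$. The vectors $Y_j$, $j\in J_l$, come from other rows. So they are still independent, with
$$\mathrm EY_j=0,\qquad \|Y_j\|\le1,\qquad \mathrm E\,Y_jY_j^{\mathrm T}=\sigma^{p-1}I.$$

Put $\Xi_j=(S^{1/2}\iota_jH^{-1/2})\otimes Y_j^{\mathrm T}$ and $\Xi=\sum_j\Xi_j$. Since $S\preceq\sigma I$ and $H\succeq\sigma I$, we have $\|\Xi_j\|\le1$. Moreover,
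$$\sum_j\mathrm E\,\Xi_j^{\mathrm T}\Xi_j=\big(\sigma^{p-1}H^{-1/2}W_lH^{-1/2}\big)\otimes I\preceq I,$$
$$\sum_j\mathrm E\,\Xi_j\Xi_j^{\mathrm T}\preceq S^{1/2}\Big(\sum_j\iota_jH^{-1}\iota_j^{\mathrm T}\Big)S^{1/2}\preceq S/\sigma\preceq I.$$

The dimensions of $\Xi$ are at most $Dr$ and $r^p$. By (8), $\|\Xi\|\le CL$ except with probability at most $D^{-3p}/p$. Finally,
$$\Xi^{\mathrm T}\Xi=(H^{-1/2}\otimes I)\,A_l\,(H^{-1/2}\otimes I),$$
so $A_l\preceq\|\Xi\|^2\,H\otimes I$.

Let $B_l$ act as $\sigma^{p-1}W_l$ on tensor position $l$ and as the identity on the other positions. Put $\theta=(CL)^2\ge1$. By a union bound, outside an event of probability at most $D^{-3p}$ that depends only on $\mathcal R$,
$$A_l\preceq\theta\,(B_l+\sigma I)\qquad\text{for all }l\le p.\tag{12}$$

### A.5 Combining the Messages

Let $\circ$ denote the entrywise product of matrices, and define
$$\Phi(A_1,\dots,A_p)=v^{\mathrm T}(A_1\circ\cdots\circ A_p)\,v.$$
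Given $\mathcal R$, the vectors $\tau_1,\dots,\tau_p$ are independent. So the left side of (10) equals $\mathrm E\,\Phi(A_1,\dots,A_p)$.

The function $\Phi$ is multilinear. By the Schur product theorem, it is monotone in each argument when all arguments are positive semidefinite.

Suppose that (12) holds. Apply it to $A_2,\dots,A_p$ and expand. The one term that contains no $B_l$ is
$$\theta^{p-1}\Phi(A_1,\sigma I,\dots,\sigma I)\le\theta^{p-1}\sigma^{p-1}\,\mathrm{tr}\,A_1.$$

In every other term, apply (12) to $A_1$ as well, and expand again. Each resulting term corresponds to a different non-empty set $U\subseteq[p]$. It equals $\theta^p$ times the value of $\Phi$ with argument $B_l$ for $l\in U$ and $\sigma I$ for $l\notin U$.

The entrywise product in such a term is *diagonal*. Indeed, suppose that $b$ and $b'$ differ in position $i$. Since $p\ge2$, there is a factor with index $l\ne i$. That factor acts as the identity on position $i$, so its $(b,b')$ entry is zero.

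The diagonal entries are non-negative and $|v_b|\le1$. So this value of $\Phi$ is at most the trace of the entrywise product, which is
$$\prod_{l\in U}\big(\sigma^{p-1}\,\mathrm{tr}\,W_l\big)\cdot(\sigma r)^{p-|U|}\le(2k\sigma^{p-1})^{|U|}\le(C\lambda)^{|U|}.$$
Here we used $\sigma r\le\frac12$. Summing over $U$ shows that, whenever (12) holds,
$$\Phi(A_1,\dots,A_p)\le\theta^{p-1}\sigma^{p-1}\,\mathrm{tr}\,A_1+C\theta^p\lambda(1+\lambda)^{p-1}.\tag{13}$$

The vectors $Y_j$, $j\in J_1$, are independent, have mean zero, and are independent of row 1. Hence
$$\mathrm E\,\mathrm{tr}\,A_1=\sum_{j\in J_1}\mathrm E\|\Delta_j\|^2\,\mathrm E\|Y_j\|^2\le2k.$$
The expectation of the right side of (13) is therefore at most $CL^{2p}\lambda(1+\lambda)^{p-1}$.

When (12) fails, we use $\|\tau_l\|\le D$. Since $p\ge2$, this gives $\sum_b\prod_l|\tau_l(b)|\le D^p$, and so $\Phi\le D^{2p}$. The exceptional event contributes at most $D^{-p}\le\lambda$ to the expectation.

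This proves (10), and with it Lemma 1. ∎

## Appendix B. Proof of Lemma 2

Both bounds are preserved by averaging, so we may fix the seed. Let $\phi\in[0,1]$ be the acceptance probability given the columns. The probability of each column is affine in $Z$. Hence $F$ is a polynomial, and
$$\partial_b^pF(Z)=\sum_{j_1,\dots,j_p\text{ distinct}}\mathrm E^{j_1,\dots,j_p}\Big(\phi\prod_{l=1}^pw_b(x^{j_l})\Big).\tag{14}$$
Under $\mathrm E^{j_1,\dots,j_p}$, all columns are independent, the listed columns are uniform, and the others have law $\nu_Z$.

**Part (a).** Since $|Z_b|\le\frac12$, we can write $\nu_Z=\frac12\nu_0+\frac12\nu_{2Z}$ as a mixture of probability distributions. Generate each column by tossing a fair coin to select a component. Call the column *free* if it comes from $\nu_0$.

Any $p$ given columns are all free with probability $2^{-p}$. Conditional on this event, the columns have exactly the law used in (14). Therefore
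$$\sum_bv_b\,\partial_b^pF(Z)=2^p\,\mathrm E\,\phi\,Q_{\mathrm{free}},$$
where $Q_{\mathrm{free}}$ is the statistic $Q$ of Lemma 1 computed on the free columns.

Now condition on the set of free columns and on the values of all other columns. The free columns are independent and uniform, and each message is a function of the free entries of its own row. Lemma 1 bounds the conditional expectation by $CL^p\sqrt{V_p(k)}$. Averaging proves (a).

**Part (b).** For a uniform column, $\mathrm E|w_b(x)|=(2/q)^m$. The sum in (14) has at most $n^p$ terms. Hence
$$\sum_b|\partial_b^pF(Z)|\le r^mn^p(2/q)^{mp}\le Cn^p/N^{p-1}.\qquad∎$$
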